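\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\deff}{d_{\rm eff}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\Rew}{\mathrm{Re}_{\omega}}
\newcommand{\D}{\mathcal{D}}

\title{Window-Independent Sketch Sizes for Strong Constraint 4D-Var with Volume-Contracting Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized preconditioners for Strong Constraint 4D-Var work when the data-misfit part of the Gauss--Newton Hessian has few large eigenvalues. For unstable dynamics, this property is usually assumed. We derive it from a hypothesis used to bound the dimension of attractors: all steps of the tangent linear model obey one concave bound on the logarithmic growth of volumes, and volumes of dimension greater than $d$ shrink. For uniformly bounded observation operators, the number of eigenvalues above a large enough threshold, averaged over the start of the window, is at most a number $d_\theta$. This number is independent of the window length and the state dimension, and tends to $d$ as the threshold grows. The count has an exponential tail and never exceeds $\lceil d_\theta\rceil+d_\theta\log T$ for $T$ observation times. Diagonal models show that the average bound is sharp and that the logarithm is necessary. We then give a dyadic randomized SVD that reaches a constant expected condition number on every such trajectory, with a sketch size independent of $T$. For spectral Galerkin discretizations of the barotropic vorticity equation, $d$ can be taken to be half of a vorticity Reynolds number, and this linear dependence is optimal on the periodic square. The results concern the linearized problem in exact arithmetic.
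\end{abstract}

\section{Introduction}

Strong Constraint 4D-Var (SC-4DVAR) estimates the initial state of a dynamical model from a prior and from observations spread over a time window. Each Gauss--Newton (GN) step solves a linear system with matrix $I+H$, where $H$ is the prior-preconditioned data-misfit Hessian. A product with $H$ costs one run of the tangent linear model (TLM) and one of its adjoint (ADJ). \citet{SRS} precondition this system with randomized low-rank sketches of $H$, whose model runs can be made in parallel.

The cost of this approach is set by the number of large eigenvalues of $H$. Subrahmanya et al.\ interpret their bounds under assumed decay laws, and they point out that the sketch size has to be tuned when the spectrum is unknown. For the flows that motivate data assimilation, decay is far from evident. The TLM is unstable, so $\|H\|_2$ can grow exponentially with the window. The growing directions change along the trajectory, and a perturbation that is damped for a long time can be amplified later. Each new observation time might therefore add new large eigenvalues. This paper determines how many there can be when the TLM contracts high-dimensional volumes, as it does for viscous flows.

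\paragraph{Contributions}
We assume that each step of the TLM expands $k$-dimensional volumes by at most $e^{W(k)}$, where $W$ is concave and changes sign at $k=d$, and that the observation operators are uniformly bounded. The upper bounds need no hyperbolicity, spectral gap or observability. Let $d_\theta$ be the positive zero of $W(k)+\theta k$, which exists for small $\theta>0$.
\begin{enumerate}
\item \textbf{Analysis}: Apart from $\rho$ exceptional eigenvalues, the spectrum of $H$ for any window is dominated by that of a problem with one observation time. Averaged over the start of the window, $\rho$ is at most $d_\theta$. It has an exponential tail, and it is always at most $\lceil d_\theta\rceil+d_\theta\log T$ (Theorem~\ref{thm:rank}). These bounds come from a maximal inequality for arbitrary products of matrices (Theorem~\ref{thm:max}). Conversely, diagonal models attain the average bound to within one, and realize every rational distribution of ranks that strictly satisfies our inequalities at $\theta=0$. For the function $W$ that we obtain for two-dimensional flow, they also exhibit growth of order $d\log T$ (Theorem~\ref{thm:sharp}).
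\item \textbf{Algorithm}: In the worst case, then, the RandSVD and Nystr\"om methods need a sketch size that grows like $\log T$. Compressing dyadic parts of the window separately removes this growth, and at most doubles the adjoint work per sketch vector (Theorem~\ref{thm:sketch}).
\item \textbf{Applications}: We verify the hypothesis for spectral Galerkin discretizations of the two model problems of \citet{SRS}. For the barotropic vorticity equation we obtain $d=\Rew/2$, where $\Rew$ is a Reynolds number that can be read from the forward run (Theorem~\ref{thm:bve}). For Kolmogorov flows whose growing modes are observed, a fixed multiple of $\Rew$ eigenvalues diverge with the window (Theorem~\ref{thm:kolm}).
\end{enumerate}

\paragraph{Literature review}
Randomized approximations of the 4D-Var Hessian are studied by \citet{Bousserez}, \citet{Dauz21,Dauz26} and \citet{SRS}. Guarantees for Nystr\"om and block Krylov solvers \citep{FTU,Chen} take the spectrum as given. \citet{Flath} examine the spectrum for a linear convection--diffusion problem. Up to the prior, $H$ is an observability Gramian, and the classical decay estimates for Gramians concern stable time-invariant systems \citep{Penzl,Baker}.

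The closest work on unstable dynamics is the theory of assimilation in the unstable subspace. \citet{Trevisan} proposed confining 4D-Var to the directions with nonnegative Lyapunov exponents. \citet{Guru}, \citet{Bocquet} and \citet{BC} proved, under observability conditions, that filter and smoother covariances collapse onto these directions as time tends to infinity. These asymptotic statements do not count the eigenvalues of $H$ above a given level, because directions with negative exponents can produce large eigenvalues through transient growth. \citet{Grudzien} study this effect for forecast covariances. They bound the stable part under a uniformity hypothesis on finite-time exponents, and find that it can still be very large. The analysis of ensemble filters by \citet{MT} assumes a low effective dimension. To our knowledge, no earlier bound on the numerical rank of $H$ holds uniformly in the window under volume contraction alone.

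Several of our tools are classical. Volume contraction underlies the dimension estimates of \citet{KY}, \citet{DO} and \citet{CFT}. Our maximal inequality is a matrix analogue of the proof of Hopf's maximal ergodic theorem by \citet{Garsia}. The trace estimate in Section~\ref{sec:app} follows \citet{Lieb} and \citet{Temam}, with the Lieb--Thirring inequality proved as in \citet{Rumin}. The count of unstable modes follows \citet{MS} and \citet{Liu}. We include these last computations to obtain explicit constants for the discretized equation.

\section{Background}

\subsection{Data assimilation}
Fix a model trajectory, for instance that of the current GN iterate, with $T$ observation times. Let $L_i\in\R^{n\times n}$ be the TLM from time $i-1$ to time $i$, and put
\[
M_{i,s}=L_iL_{i-1}\cdots L_{s+1},\qquad M_{s,s}=I.
\]
Let $\Gamma$ be the positive definite prior covariance. Let $B_i=R_i^{-1/2}O_i$, where $O_i$ is the linearized observation operator and $R_i$ is the observation error covariance. The window that starts at time $s$ has the data-misfit Hessian
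\begin{equation}\label{eq:H}
H_s=\sum_{i=s+1}^{T}\Gamma^{1/2}M_{i,s}^\top B_i^\top B_iM_{i,s}\Gamma^{1/2},\qquad 0\le s<T.
\end{equation}
We write $H=H_0=A^\top A$, where $A$ has the block rows $B_iM_{i,0}\Gamma^{1/2}$. Ending a window earlier decreases its Hessian in the Loewner order $\preceq$. Our upper bounds therefore also cover sliding windows of fixed length.

The GN step requires the solution of $(I+H)z=g$. Given a positive semidefinite approximation $\Hh$, \emph{SketchSolv} returns $\widehat z=(I+\Hh)^{-1}g$, and \emph{SketchPrec} uses $I+\Hh$ in the preconditioned conjugate gradient (PCG) method. Let $\kappa$ be the condition number of $(I+\Hh)^{-1/2}(I+H)(I+\Hh)^{-1/2}$. If $0\preceq\Hh\preceq H$, the structural bounds of \citet{SRS} are
\begin{equation}\label{eq:struct}
\|\widehat z-z\|_2\le\|H-\Hh\|_2\,\|z\|_2,\qquad \kappa\le1+\|H-\Hh\|_2.
\end{equation}
They follow from $\widehat z-z=(I+\Hh)^{-1}(H-\Hh)z$ and from $I+\Hh\preceq I+H\preceq(1+\|H-\Hh\|_2)(I+\Hh)$.

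\subsection{Volume contraction}
Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are listed in decreasing order, and are taken to be zero for $j>n$. The largest factor by which $L$ expands a $k$-dimensional volume is
\[
\vol_k(L)=\sigma_1(L)\cdots\sigma_k(L),\qquad \vol_0(L)=1.
\]
We use the Gel'fand--Naimark theorem \citep[Theorem III.4.5]{Bhatia} in the following form. For $X,L\in\R^{n\times n}$ and $r+k\le n$,
\begin{equation}\label{eq:GN}
\prod_{j=r+1}^{r+k}\sigma_j(XL)\le \vol_k(L)\prod_{j=r+1}^{r+k}\sigma_j(X).
\end{equation}
The case $r=0$ says that $\vol_k$ is submultiplicative.

Volumes are estimated with Liouville's formula \citep[Chapter V]{Temam}. If $L$ is the propagator of $\dot v=\mathcal L(t)v$ over $[t_0,t_1]$, then
\begin{equation}\label{eq:liouville}
\log\vol_k(L)\le\int_{t_0}^{t_1}\ \max_{v_1,\dots,v_k\ \rm orthonormal}\ \sum_{j=1}^k\langle\mathcal L(t)v_j,v_j\rangle\,dt.
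\end{equation}
We may use any fixed inner product on the state space. A change of state coordinates changes $H_s$ only by an orthogonal similarity, so the algorithms need not know which one is used.

\section{Methodology}

\subsection{Sketching the GN Hessian}
For a positive semidefinite $Z$ and a standard Gaussian $\Omega\in\R^{n\times\ell}$, the Nystr\"om approximation is
\[
Z\langle\Omega\rangle=Z\Omega(\Omega^\top Z\Omega)^\dagger\Omega^\top Z.
\]
RandSVD forms an orthonormal basis $Q$ of the range of $A\Omega$ and returns $A^\top QQ^\top A$. This equals $H\langle\Omega\rangle$, so we treat the two methods together. The same formula shows that $0\preceq H\langle\Omega\rangle\preceq H$.

For $\Hh=H\langle\Omega\rangle$, the quotient $x^\top(I+H)x/x^\top(I+\Hh)x$ equals one on the range of $\Omega$. On the kernel of $\Hh$, which has codimension at most $\ell$, it reaches at least $1+\lambda_{\ell+1}(H)$ if $\ell<n$. Hence
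\begin{equation}\label{eq:lowerkappa}
\kappa\ge1+\lambda_{\ell+1}(H),
\end{equation}
and these methods need at least one TLM run and one ADJ run for each large eigenvalue.

\subsection{Dyadic sketching}
An adjoint run that involves only early observations is short. To use this, put $J=\lfloor\log_2T\rfloor$, $T_{-1}=0$, and
\[
T_j=\lfloor T/2^{J-j}\rfloor,\qquad I_j=\{T_{j-1}+1,\dots,T_j\},\qquad 0\le j\le J.
\]
Then $T_0=1$, $T_J=T$ and $T_{j-1}=\lfloor T_j/2\rfloor$. Let $A^{(j)}$ consist of the block rows of $A$ with $i\in I_j$, and let $H^{(j)}=(A^{(j)})^\top A^{(j)}$, so that $H=\sum_jH^{(j)}$. Algorithm~\ref{alg:dyadic} returns $\sum_jH^{(j)}\langle\Omega\rangle$.

\begin{algorithm}[ht]
\caption{Dyadic RandSVD}\label{alg:dyadic}
\begin{algorithmic}[1]
\REQUIRE TLM and ADJ, sketch size $\ell$.
\STATE Draw a standard Gaussian $\Omega\in\R^{n\times\ell}$ and compute $A\Omega$. \COMMENT{$\ell$ parallel TLM runs}
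\FOR{$j=0,\dots,J$, in parallel}
\STATE Find an orthonormal basis $Q_j$ of the range of $A^{(j)}\Omega$.
\STATE Compute $Y_j=(A^{(j)})^\top Q_j$. \COMMENT{at most $\ell$ parallel ADJ runs, from time $T_j$}
\ENDFOR
\RETURN $Y=[Y_0\ \cdots\ Y_J]$, which defines $\Hh=YY^\top$.
\end{algorithmic}
\end{algorithm}

\subsection{Comparison of computational costs}
RandSVD uses $\ell T$ steps of the TLM and $\ell T$ steps of the ADJ. Algorithm~\ref{alg:dyadic} uses the same TLM steps and at most $\ell\sum_jT_j\le2\ell T$ steps of the ADJ. Both consist of one parallel TLM batch followed by one parallel ADJ batch. The dyadic method stores at most $\ell(J+1)$ vectors, applies $\Gamma^{1/2}$ once for each of them, and inverts $I+YY^\top$ by the Woodbury formula. Its rank can exceed $\ell$, which is how it avoids \eqref{eq:lowerkappa}.

\section{Analysis of the GN Hessian and its sketches}

\subsection{Setup for the analysis}

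\begin{assumption}\label{ass}
There is a continuous concave function $W:[0,\infty)\to\R$, with $W(0)=0$, $W(1)>0$ and $W(d)=0$ for some $d>1$, and there is $b>0$, such that
\[
\vol_k(L_i)\le e^{W(k)},\qquad \|B_i\|_2\le b\qquad(1\le k\le n,\ 1\le i\le T).
\]
\end{assumption}

If $W$ linearly interpolates the partial sums of a decreasing sequence of growth rates, then $d$ is given by the Kaplan--Yorke formula for those rates. Here the rates are one-step upper bounds, so $d$ may exceed the dimension computed from the asymptotic Lyapunov exponents.

Put $W_\theta(k)=W(k)+\theta k$. We call $\theta>0$ \emph{admissible} if $W_\theta$ has a positive zero $d_\theta$. By concavity, $W_\theta$ is then positive on $(0,d_\theta)$ and negative beyond $d_\theta$. Moreover $d_\theta>d$, and $d_\theta\to d$ as $\theta\to0$. The value $\theta=-W(2d)/(2d)$ is always admissible and gives $d_\theta=2d$. If $W(k)/k\to-\infty$, as in our applications, every $\theta>0$ is admissible.

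Define
\[
\beta=b^2\|\Gamma\|_2,\qquad \beta_\theta=\frac{\beta}{1-e^{-2\theta}},\qquad
S_s=\frac{b^2}{1-e^{-2\theta}}\,\Gamma^{1/2}L_{s+1}^\top L_{s+1}\Gamma^{1/2}.
\]
The matrix $S_s$ is the Hessian of a problem in which the whole state is observed once. Let $N_s(\tau)$ be the number of eigenvalues of $H_s$ greater than $\tau$. The effective dimension, also called the degrees of freedom for signal, is $\deff(Z)=\operatorname{tr}Z(I+Z)^{-1}$. We write $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$.

We use one consequence of the Courant--Fischer theorem. For positive semidefinite $Z$ and $S$,
\begin{equation}\label{eq:CF}
\begin{gathered}
\text{if } x^\top Zx\le x^\top Sx \text{ on a subspace of codimension at most } r,\\
\text{then } \lambda_{r+k}(Z)\le\lambda_k(S)\text{ for all }k\ge1.
\end{gathered}
\end{equation}
Recall also that taking the preimage of a subspace under a linear map does not increase its codimension.

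\subsection{Summary of main results}

\begin{theorem}[Numerical rank]\label{thm:rank}
Let Assumption~\ref{ass} hold and let $\theta$ be admissible. There are nonnegative integers $\rho_0,\dots,\rho_{T-1}$ and $\rho_T=0$, depending only on $\theta$ and $L_1,\dots,L_T$, with the following properties.
\begin{enumerate}
\item For $0\le s<T$ and $k\ge1$,
\[
N_s\Big(\frac{\beta}{e^{2\theta}-1}\Big)\le\rho_s,\qquad
\lambda_{\rho_{s+1}+k}(H_s)\le\lambda_k(S_s)\le\beta_\theta\,e^{2W(k)/k}.
\]
In particular, $\deff(H_s)\le\rho_{s+1}+\deff(S_s)$.
\item For every integer $r\ge0$,
\begin{equation}\label{eq:master}
\sum_{s=0}^{T-1}W_\theta\big((\rho_s-r)_+\big)\ge0.
\end{equation}
\item For every integer $r\ge0$,
\begin{gather*}
\frac1T\sum_{s=0}^{T-1}\rho_s\le d_\theta,\qquad
\frac1T\,\#\{s<T:\rho_s\ge\lceil d_\theta\rceil+r\}\le e^{-r/d_\theta},\\
\max_s\rho_s\le\lceil d_\theta\rceil+d_\theta\log T.
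\end{gather*}
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:struct}.\end{proof}

To count the eigenvalues above a given $\tau$, take $\theta=\frac12\log(1+\beta/\tau)$, provided this is admissible. The number and precision of the sensors enter only through this logarithm. When the initial state is drawn from an invariant measure, the average over starting times becomes an expectation, and all window lengths can be treated at once.

\begin{corollary}[Stationary dynamics]\label{cor:stat}
Let $(L_i,B_i)_{i\ge1}$ be a stationary random sequence that satisfies Assumption~\ref{ass} almost surely, with $W$, $b$ and $\Gamma$ fixed. Suppose that $\theta=\frac12\log(1+\beta/\tau)$ is admissible. Let $N^\infty$ be the supremum of $N_0(\tau)$ over all window lengths $T$. Then
\[
\E N^\infty\le d_\theta,\qquad \Prob\{N^\infty\ge\lceil d_\theta\rceil+r\}\le e^{-r/d_\theta}\quad(r=0,1,\dots).
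\]
\end{corollary}
\begin{proof}See Section~\ref{sec:struct}.\end{proof}

We next turn these bounds into sketch sizes.

\begin{theorem}[Sketch size]\label{thm:sketch}
Let Assumption~\ref{ass} hold, let $\theta$ be admissible, let $\epsilon>0$, and put $d_S=\deff(S_0/\epsilon)$. Let $\ell$ be odd, and suppose that either
\begin{enumerate}
\item[(a)] $\Hh$ is the RandSVD or Nystr\"om approximation and $\ell\ge2\rho_1+4d_S+5$, or
\item[(b)] $\Hh$ is the output of Algorithm~\ref{alg:dyadic} and $\ell\ge6d_\theta+4d_S+5$.
\end{enumerate}
Then SketchSolv and SketchPrec satisfy, respectively,
\[
\E\|\widehat z-z\|_2\le33\epsilon\,\|z\|_2,\qquad \E\kappa\le1+33\epsilon.
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:expect}.\end{proof}

\paragraph{Number of samples}
The quantity $d_S$ involves only the first step of the model. By Theorem~\ref{thm:rank},
\begin{equation}\label{eq:dS}
d_S\le\sum_{k\ge1}\min\big\{1,\ \epsilon^{-1}\beta_\theta\,e^{2W(k)/k}\big\}.
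\end{equation}
The sketch size in (b) is thus independent of $T$. It is also independent of $n$ when this series converges. PCG reduces the energy norm of the error by a factor $\delta$ in at most $1+\frac12\sqrt\kappa\log(2/\delta)$ iterations. With $\epsilon=1$, the expected TLM and ADJ work for the linear solve is therefore that of
\[
O\big(d_\theta+d_S+\log(1/\delta)\big)
\]
runs over the window. This holds for every trajectory that satisfies Assumption~\ref{ass}, with no averaging over starting times.

Finally, we show that Theorem~\ref{thm:rank} leaves little room for improvement under this assumption.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $W$ as in Assumption~\ref{ass}, and fix $\beta,\tau>0$. Each statement below is realized by diagonal matrices $L_i$ that satisfy the assumption, with $B_i=I$ and $\Gamma=\beta I$.
\begin{enumerate}
\item If $\theta=\frac12\log(1+\beta/\tau)$ is admissible and $k<d_\theta$ is a positive integer, there is a model for which $T^{-1}\sum_{s<T}N_s(\tau)\to k$ as $T\to\infty$.
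\item Let $p_0,\dots,p_n$ be rational probabilities such that
\[
\sum_{k=0}^np_k\,W\big((k-r)_+\big)>0\qquad(0\le r<n).
\]
There is a sequence of models, with $T\to\infty$, for which the fraction of starting times with $N_s(\tau)=k$ tends to $p_k$ for every $k$.
\item Suppose that $W(k)=\gamma(d^2-k^2)$ for $k\ge1$, with $\gamma>0$ and $d>2$. For every $T$ there is a model with
\[
N_0(\tau)\ge(d/2-1)\log T-C,
\]
where $C$ depends only on $\gamma$, $d$ and $\tau/\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:sharp}.\end{proof}

Part 2 is a converse to \eqref{eq:master}, up to the shift $\theta$, which vanishes as $\tau/\beta\to\infty$. Part 3 and \eqref{eq:lowerkappa} show that no sketch size independent of $T$ keeps $\kappa$ bounded for RandSVD or Nystr\"om over this class of models.

\subsection{Structural analysis}\label{sec:struct}

The next result makes no assumption on the matrices. For each starting time it provides a subspace on which there is no transient growth at all.

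\begin{theorem}[Maximal inequality for matrix products]\label{thm:max}
Let $L_1,\dots,L_T\in\R^{n\times n}$ and $\theta\in\R$. There are subspaces $V_s\subseteq\R^n$ of codimension $\rho_s$, for $0\le s<T$, such that
\begin{equation}\label{eq:contract}
\|M_{i,s}v\|_2\le e^{-\theta(i-s)}\|v\|_2\qquad(v\in V_s,\ s\le i\le T),
\end{equation}
and such that, for every integer $r\ge0$,
\begin{equation}\label{eq:prod}
\prod_{s=0}^{T-1}\vol_{(\rho_s-r)_+}\big(e^\theta L_{s+1}\big)\ge1.
\end{equation}
\end{theorem}

\begin{proof}
Replacing each $L_i$ by $e^\theta L_i$, we may assume that $\theta=0$. Put $G_T=I$. For $s=T-1,\dots,0$, let
\[
K_s=L_{s+1}^\top G_{s+1}L_{s+1},
\]
and obtain $G_s$ from $K_s$ by keeping the eigenvectors and replacing each eigenvalue $\lambda$ with $\max\{\lambda,1\}$. Let $V_s=\ker(G_s-I)$. Its codimension $\rho_s$ is the number of eigenvalues of $K_s$ greater than one.

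By construction, $G_s\succeq K_s$ and $G_s\succeq I$. Iterating gives
\[
G_s\succeq M_{i,s}^\top G_iM_{i,s}\succeq M_{i,s}^\top M_{i,s}.
\]
Since $v^\top G_sv=\|v\|_2^2$ on $V_s$, this proves \eqref{eq:contract}.

Fix $r$ and let $P_s=\prod_{r<j\le n}\lambda_j(G_s)$. Then $P_s\ge1$ and $P_T=1$. We claim that
\begin{equation}\label{eq:step}
P_s\le\vol_k(L_{s+1})^2\,P_{s+1},\qquad k=(\rho_s-r)_+.
\end{equation}
If $k=0$, then $P_s=1$ and the claim holds. If $k\ge1$, the eigenvalues of $G_s$ agree with those of $K_s$ up to the index $r+k=\rho_s$, and equal one after it. By \eqref{eq:GN},
\[
P_s=\prod_{j=r+1}^{r+k}\sigma_j\big(G_{s+1}^{1/2}L_{s+1}\big)^2
\le\vol_k(L_{s+1})^2\prod_{j=r+1}^{r+k}\lambda_j(G_{s+1}).
\]
The last product is at most $P_{s+1}$, because the omitted eigenvalues are at least one. This proves \eqref{eq:step}. Applying it for $s=0,\dots,T-1$, and using $P_0\ge1=P_T$, gives \eqref{eq:prod}.
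\end{proof}

The case $r=0$ says that $\rho_s$ cannot often lie in the range where volumes shrink. The cases $r>0$ say the same after the $r$ most amplified directions have been set aside. They are the source of the exponential tail.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Take $V_s$ and $\rho_s$ from Theorem~\ref{thm:max}, and put $V_T=\R^n$.

Part 1. If $\Gamma^{1/2}x\in V_s$, then \eqref{eq:H} and \eqref{eq:contract} give
\[
x^\top H_sx\le b^2\sum_{m\ge1}e^{-2\theta m}\|\Gamma^{1/2}x\|_2^2\le\frac{\beta}{e^{2\theta}-1}\|x\|_2^2.
\]
If instead $v=L_{s+1}\Gamma^{1/2}x\in V_{s+1}$, then
\[
x^\top H_sx\le b^2\sum_{i=s+1}^T\|M_{i,s+1}v\|_2^2\le\frac{b^2\|v\|_2^2}{1-e^{-2\theta}}=x^\top S_sx.
\]
Apply \eqref{eq:CF} to both estimates. For $k\le n$ we also have $\lambda_k(S_s)\le\beta_\theta\sigma_k(L_{s+1})^2$ and $\sigma_k(L_{s+1})^k\le\vol_k(L_{s+1})\le e^{W(k)}$.

Part 2. Insert $\vol_k(e^\theta L_i)\le e^{W_\theta(k)}$ into \eqref{eq:prod} and take logarithms.

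Part 3. Let $\rho=\rho_s$ with $s$ uniform on $\{0,\dots,T-1\}$, and put $m_r=\E(\rho-r)_+$. Suppose that $\Prob\{\rho>r\}>0$. Since $W_\theta(0)=0$, Jensen's inequality and \eqref{eq:master} give
\[
W_\theta\big(\E[\rho-r\mid\rho>r]\big)\ge\E[W_\theta(\rho-r)\mid\rho>r]\ge0.
\]
Hence $\E[\rho-r\mid\rho>r]\le d_\theta$, that is,
\[
m_r\le d_\theta\,\Prob\{\rho>r\}=d_\theta\,(m_r-m_{r+1}).
\]
This is also true when $\Prob\{\rho>r\}=0$. It yields $m_0\le d_\theta$, which is the bound on the average, and $m_{r+1}\le(1-1/d_\theta)m_r$. Therefore $m_r\le d_\theta e^{-r/d_\theta}$, and Markov's inequality gives
\[
\Prob\{\rho\ge r+\lceil d_\theta\rceil\}\le m_r/\lceil d_\theta\rceil\le e^{-r/d_\theta}.
\]
If $r=\max_s\rho_s-\lceil d_\theta\rceil$ is nonnegative, the left side is at least $1/T$, so $r\le d_\theta\log T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Let $N[s,i]$ be the number of eigenvalues above $\tau$ for the window from $s$ to $i$. It is nondecreasing in $i$. For $T'\ge T$ and $s\le T'-T$ we have $N[s,T']\ge N[s,s+T]$, and the latter has the same law as $N[0,T]$. Theorem~\ref{thm:rank} for the horizon $T'$ therefore gives
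\[
\frac{T'-T+1}{T'}\,\E N[0,T]\le d_\theta,\qquad
\frac{T'-T+1}{T'}\,\Prob\{N[0,T]\ge\lceil d_\theta\rceil+r\}\le e^{-r/d_\theta}.
\]
Let $T'\to\infty$. Then let $T\to\infty$ and use monotone convergence.
\end{proof}

\begin{remark}
The reversed sequence $L_T^\top,\dots,L_1^\top$ satisfies the same volume bounds. Consider a linear Kalman filter whose initial and model error covariances are at most $qI$. Its forecast covariance at time $i$ is at most $q\sum_{s\le i}M_{i,s}M_{i,s}^\top$. The number of its eigenvalues above $q/(1-e^{-2\theta})$, for $i=1,\dots,T$, therefore obeys the three bounds in Part 3 of Theorem~\ref{thm:rank}.
\end{remark}

\subsection{Analysis in expectation}\label{sec:expect}

We use Corollary 2.3 of \citet{FTU}. For positive semidefinite $Z$, an integer $p\ge3$ and $\ell=2p-1$,
\begin{equation}\label{eq:FTU}
\E\|Z-Z\langle\Omega\rangle\|_2\le3\lambda_p(Z)+\frac{4e^2}{p}\sum_{j\ge p}\lambda_j(Z).
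\end{equation}
For $\ell\ge n$ the approximation is exact almost surely.

\begin{lemma}\label{lem:nys}
Let $Z$ be positive semidefinite, with $\lambda_{r+k}(Z)\le w\lambda_k(S_0)$ for all $k\ge1$, where $r\ge0$ is an integer and $w\ge0$. If $\ell\ge2r+4d_S+5$ is odd, then $\E\|Z-Z\langle\Omega\rangle\|_2\le33w\epsilon$.
\end{lemma}
\begin{proof}
Put $p=(\ell+1)/2$ and $m=p-r\ge2d_S+3$. We have $\lambda_m(S_0)\le\epsilon$, since otherwise $d_S>m/2$. As $x\le2x/(1+x)$ on $[0,1]$, it follows that $\sum_{k\ge m}\lambda_k(S_0)\le2\epsilon d_S\le\epsilon p$. The right side of \eqref{eq:FTU} is then at most $(3+4e^2)w\epsilon\le33w\epsilon$.
\end{proof}

The next lemma turns the bound on the average into a bound for each dyadic part of every trajectory.

\begin{lemma}\label{lem:block}
Under the hypotheses of Theorem~\ref{thm:rank}, let $r=\lfloor3d_\theta\rfloor$ and $w_j=(1-e^{-2\theta})\sum_{i\in I_j}e^{-2\theta(i-1)}$. Then $\sum_jw_j\le1$ and
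\[
\lambda_{r+k}(H^{(j)})\le w_j\lambda_k(S_0)\qquad(0\le j\le J,\ k\ge1).
\]
\end{lemma}
\begin{proof}
The bound on $\sum_jw_j$ comes from a geometric series. For the second claim it suffices to find a subspace $U_j$, of codimension at most $3d_\theta$, such that
\begin{equation}\label{eq:Uj}
\|M_{i,1}v\|_2\le e^{-\theta(i-1)}\|v\|_2\qquad(v\in U_j,\ i\in I_j).
\end{equation}
Indeed, then $x^\top H^{(j)}x\le w_jx^\top S_0x$ whenever $L_1\Gamma^{1/2}x\in U_j$, and \eqref{eq:CF} applies. For $j=0$ take $U_0=\R^n$.

Let $j\ge1$. Apply Theorem~\ref{thm:max} to $L_2,\dots,L_{T_j}$. This gives subspaces $V'_s$, for $1\le s<T_j$, on which \eqref{eq:contract} holds up to time $T_j$. By Part 3 of Theorem~\ref{thm:rank}, their codimensions sum to at most $(T_j-1)d_\theta\le2T_{j-1}d_\theta$. Hence some $s\in\{1,\dots,T_{j-1}\}$ has $\operatorname{codim}V'_s\le2d_\theta$.

For this $s$ and every integer $k$ with $d_\theta\le k\le n$, submultiplicativity gives
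\[
\vol_k\big(e^{\theta(s-1)}M_{s,1}\big)\le e^{(s-1)W_\theta(k)}\le1.
\]
Thus fewer than $d_\theta$ singular values of $M_{s,1}$ exceed $e^{-\theta(s-1)}$. Let $U_j$ consist of the vectors $v$ that are orthogonal to the corresponding right singular vectors and satisfy $M_{s,1}v\in V'_s$. Its codimension is at most $3d_\theta$. Since $M_{i,1}=M_{i,s}M_{s,1}$ for $i\in I_j$, it satisfies \eqref{eq:Uj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
In both cases $0\preceq\Hh\preceq H$. By \eqref{eq:struct}, it suffices to show that $\E\|H-\Hh\|_2\le33\epsilon$. In case (a), use Theorem~\ref{thm:rank} and Lemma~\ref{lem:nys} with $r=\rho_1$ and $w=1$. In case (b), Lemmas~\ref{lem:nys} and~\ref{lem:block} give
\[
\E\|H-\Hh\|_2\le\sum_{j=0}^J\E\|H^{(j)}-H^{(j)}\langle\Omega\rangle\|_2\le33\epsilon\sum_{j=0}^Jw_j\le33\epsilon.
\]
No independence between the terms is needed, so they can share $\Omega$.
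\end{proof}

\subsection{Sharpness of the bounds}\label{sec:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In each example $H_s$ is diagonal, with entries $\beta\sum_{i>s}(M_{i,s})_{jj}^2$.

Part 1. Take $n=k$ and $L_i=e^{W(k)/k}I$. Concavity gives $mW(k)/k\le W(m)$ for $m\le k$, so Assumption~\ref{ass} holds. Since $k<d_\theta$, we have $W(k)/k>-\theta$, and so
\[
\beta\sum_{m\ge1}e^{2mW(k)/k}>\frac{\beta}{e^{2\theta}-1}=\tau.
\]
Hence $N_s(\tau)=k$ as soon as $T-s$ exceeds a fixed number.

Part 2. Choose integers $n_1\le\dots\le n_U=n$ whose empirical distribution is $p$, and put $n_0=0$. For $r\in\{0,\dots,n\}$ define
\[
h_u(r)=W\big((n_u-r)_+\big),\qquad F_u(r)=h_1(r)+\dots+h_u(r),\qquad F_0=0.
\]
Clearly $F_u(r)=0$ for $r\ge n_u$. We also have $F_u(r)>0$ for $r<n_u$. To see this, note that among the indices with $n_u>r$, the terms $h_u(r)$ are first positive and then nonpositive, and their total is positive by hypothesis.

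Let $C_u$ be the greatest convex minorant of $F_u$ on $\{0,\dots,n\}$. A small positive multiple of $(n_u-r)_+$ is a convex minorant, so $C_u$ is positive for $r<n_u$ and zero for $r\ge n_u$. By convexity, the numbers
\[
y^u_j=C_u(j-1)-C_u(j),\qquad1\le j\le n,
\]
are positive for $j\le n_u$ and zero for $j>n_u$.

We claim that $\Delta=C_u-C_{u-1}$ satisfies $\Delta\le h_u$ and is concave on $\{0,\dots,n_u\}$. On this set $h_u$ is concave, so $(C_u-h_u)_+$ is convex there and vanishes at $n_u$. Its extension by zero is a convex minorant of $F_{u-1}$. Hence $C_u-h_u\le C_{u-1}$, which is the first claim.

For the second, let $0<r<n_u$. If the second difference of $C_u$ at $r$ is zero, that of $\Delta$ is nonpositive, because $C_{u-1}$ is convex. If it is positive, then $C_u(r)=F_u(r)$, since otherwise $C_u(r)$ could be raised. In that case $\Delta(r)\ge F_u(r)-F_{u-1}(r)=h_u(r)$. So $\Delta$ touches the concave function $h_u$ from below at $r$, and its second difference is again nonpositive.

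It follows that the increments $x^u_j=y^u_j-y^{u-1}_j=\Delta(j-1)-\Delta(j)$ are nondecreasing for $1\le j\le n_u$. Since $\Delta(n_u)=0$, the $k$ largest of them sum to $\Delta(n_u-k)\le W(k)$. Therefore
\[
\Lambda_u=\diag\big(e^{x^u_1},\dots,e^{x^u_{n_u}},0,\dots,0\big)
\]
satisfies the volume bound. Let $L_1,\dots,L_T$ consist of $q$ copies of $\Lambda_U$, then $q$ copies of $\Lambda_{U-1}$, and so on, with $T=qU$.

Consider a window that starts with $m$ copies of $\Lambda_u$ remaining, where $1\le m\le q$. The coordinates $j>n_u$ are annihilated in the first step. A coordinate $j\le n_u$ has, at the last time at which it is nonzero, been multiplied by
\[
\exp\big(mx^u_j+qy^{u-1}_j\big)\ge\exp\big(my^u_j\big).
\]
Thus $N_s(\tau)=n_u$ whenever $m$ exceeds a number independent of $q$. Let $q\to\infty$.

Part 3. Put $\mu_k=W(k)-W(k-1)$, so that $\mu_1=\gamma(d^2-1)$ and $\mu_k=-\gamma(2k-1)$ for $k\ge2$. Let $\xi=1-2/d$. Choose a positive integer $a_1$ with $\beta e^{\gamma d^2a_1}>\tau$, and set $a_{m+1}=\lceil a_m/\xi\rceil$. The model has $n$ phases. Phase $m$ consists of $a_m$ copies of
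\[
\diag\big(\underbrace{0,\dots,0}_{m-1},e^{\mu_1},\dots,e^{\mu_{n-m+1}}\big),
\]
which satisfies the volume bound. We have $a_{j-k+1}\le\xi^{k-1}a_j$, and $\mu_k<0$ for $k\ge2$. At the end of phase $j$, the logarithm of the amplification of coordinate $j$ is therefore
\[
\sum_{k=1}^j\mu_ka_{j-k+1}\ge a_j\sum_{k\ge1}\mu_k\xi^{k-1}
=a_j\gamma\Big(d^2-\frac{1+\xi}{(1-\xi)^2}\Big)\ge\frac{a_1\gamma d^2}{2}.
\]
Hence $N_0(\tau)=n$.

From $a_{m+1}\le a_m/\xi+1$, the total length is at most $C_1\xi^{-n}$, with $C_1$ independent of $n$. Given a large $T$, take the largest $n$ with $C_1\xi^{-n}\le T$ and fill the remaining steps with zero matrices. Since $\log(1/\xi)\le2/(d-2)$, we get $n\ge(d/2-1)\log T-C$. Small $T$ are covered by increasing $C$.
\end{proof}

\section{Applications}\label{sec:app}

We now verify the volume bound for the two equations used by \citet{SRS}. In place of their finite difference scheme, we use Galerkin projection onto the first $n$ eigenfunctions of the Laplacian, with exact integration in time. Observation times are $\Delta t$ apart. In this section $\|\cdot\|$ and $(\cdot,\cdot)$ are the $L^2$ norm and inner product.

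\subsection{Application 1: Burgers' equation}
Consider $u_t+uu_x=\nu u_{xx}$ on $(0,1)$, with homogeneous Dirichlet conditions and the $L^2$ norm. Let $U>\pi\nu/\sqrt3$ bound $|u|$ along the discrete trajectory. The linearized operator satisfies
\[
(\mathcal Lv,v)=-\nu\|v_x\|^2+(uv,v_x)\le-\frac\nu2\|v_x\|^2+\frac{U^2}{2\nu}\|v\|^2.
\]
For $k$ orthonormal functions, Ky Fan's principle gives $\sum_j\|\partial_xv_j\|^2\ge\pi^2k^3/3$. By \eqref{eq:liouville}, the volume bound holds with
\[
W(k)=\frac{\pi^2\nu\Delta t}{6}\,k\,(d^2-k^2),\qquad d=\frac{\sqrt3\,U}{\pi\nu}.
\]
Theorem~\ref{thm:rank} then gives $\lambda_{\rho_1+k}(H)\le\beta_\theta\exp\big(-\pi^2\nu\Delta t\,(k^2-d^2)/3\big)$. The decay rate is independent of $n$ and increases with $\nu$, in qualitative agreement with Experiment 1.3 of \citet{SRS}.

\subsection{Application 2: Barotropic vorticity equation}
Consider
\begin{equation}\label{eq:bve}
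\omega_t+u\cdot\nabla\omega-\mathrm{Ro}^{-1}\psi_x=\nu\Delta\omega+F,\qquad-\Delta\psi=\omega,\qquad u=(\psi_y,-\psi_x).
\end{equation}
The domain $\D$ is either a rectangle with $\psi=\omega=0$ on the boundary, or the periodic square $[0,2\pi]^2$ with fields of zero mean. The coefficient $\mathrm{Ro}^{-1}$ is arbitrary and $F\in L^2$. We measure states in the energy norm $\|\nabla\psi\|$, and $b$ and $\beta$ refer to this norm.

Put $\gamma=\nu\Delta t/|\D|$. Let $\Rew>2$ be any number such that
\[
\frac{|\D|}{\nu^2}\cdot\frac1{\Delta t}\int_{(i-1)\Delta t}^{i\Delta t}\|\omega(t)\|^2\,dt\le\Rew^2\qquad(1\le i\le T).
\]
Thus $\Rew$ bounds the Reynolds number $\omega_{\rm rms}|\D|/\nu$ on each step.

The number $\Rew$ can be chosen independently of $T$ and $n$, given a bound on the initial energy. Let $\alpha_1\le\alpha_2\le\cdots$ be the eigenvalues of $-\Delta$. Testing \eqref{eq:bve} with $\psi$ gives
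\[
\frac{d}{dt}\|u\|^2+\nu\|\omega\|^2\le\frac{\|F\|^2}{\nu\alpha_1^2}.
\]
Since $\|\omega\|^2\ge\alpha_1\|u\|^2$, the energy stays bounded. Integrating over one step then bounds $\int\|\omega\|^2dt$.

\begin{theorem}[Barotropic vorticity]\label{thm:bve}
For every trajectory of the Galerkin discretization of \eqref{eq:bve}, the volume bound in Assumption~\ref{ass} holds with
\[
W(k)=\gamma(d^2-k^2)\quad(k\ge1),\qquad d=\Rew/2,
\]
and $W$ linear on $[0,1]$. If also $\|B_i\|_2\le b$ for all $i$, then:
\begin{enumerate}
\item For every $\tau>0$, with $d(\tau)=\frac12\Rew+\frac1{2\gamma}\log(1+\beta/\tau)$,
\[
\frac1T\sum_{s=0}^{T-1}N_s(\tau)\le d(\tau),\qquad\max_sN_s(\tau)\le1+d(\tau)(1+\log T).
\]
\item Algorithm~\ref{alg:dyadic} gives $\E\kappa\le34$ for every odd
\[
\ell\ge8\,\Rew+\frac2\gamma\Big(1+\log_+\frac{\beta}{1-e^{-3\gamma\Rew/2}}\Big)+5.
\]
\end{enumerate}
\end{theorem}

The product $\gamma\Rew$ is the observation interval measured in eddy turnover times. If it is bounded below and $\beta$ is bounded, the sketch size is $O(\Rew)$ for every window and every resolution. Local averages of the velocity give a bound $b$ independent of $n$. Point values of the vorticity give a bound that is polynomial in $n$, which adds a term of order $\gamma^{-1}\log n$ to the sketch size.

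\begin{proof}
Let $\phi$ be a perturbation of $\psi$, with $\zeta=-\Delta\phi$ and $v=(\phi_y,-\phi_x)$. The linearized equation is the Galerkin projection of
\begin{equation}\label{eq:lin}
\zeta_t=-u\cdot\nabla\zeta-v\cdot\nabla\omega+\mathrm{Ro}^{-1}\phi_x+\nu\Delta\zeta.
\end{equation}
Its quadratic form in the energy inner product is $(\zeta_t,\phi)$. The second and third terms contribute nothing, since $v\cdot\nabla\phi=0$ and $(\phi_x,\phi)=0$. Integrating the first term by parts twice gives
\[
(\zeta_t,\phi)=-\nu\|\Delta\phi\|^2+\int_\D\nabla\phi^\top\Sigma\,\nabla\phi,
\]
where $\Sigma$ is the symmetric part of $\nabla u$. On the rectangle the boundary terms vanish, because $u$ is tangent to the boundary and $\phi$ is zero there. Pointwise, $\|\Sigma\|_2^2=\psi_{xy}^2+\frac14(\psi_{yy}-\psi_{xx})^2$. The eigenfunction expansion shows that $\int\psi_{xy}^2=\int\psi_{xx}\psi_{yy}$, so $\int\|\Sigma\|_2^2=\frac14\|\omega\|^2$.

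Let $\nabla\phi_1,\dots,\nabla\phi_k$ be orthonormal in $L^2$. Put $X=\sum_j\|\Delta\phi_j\|^2$ and $\chi=\sum_j|\nabla\phi_j|^2$. By the Cauchy--Schwarz inequality, the sum in \eqref{eq:liouville} is at most
\begin{equation}\label{eq:trace}
-\nu X+\tfrac12\|\omega\|\,\|\chi\|.
\end{equation}

Let $e_m$ be the trigonometric eigenfunctions of $-\Delta$, normalized by $\|\nabla e_m\|=1$. On both domains, for all $E>0$,
\begin{equation}\label{eq:weyl}
\#\{m:\alpha_m\le E\}\le\frac{|\D|E}4,\qquad\sum_{\alpha_m\le E}|\nabla e_m|^2\le\frac E\pi\quad\text{pointwise}.
\end{equation}
On the rectangle, the count is at most the area $|\D|E/(4\pi)$ of a quarter ellipse, and $|\nabla e_m|^2\le4/|\D|$. On the periodic square, the count is at most $8E$, and the sum equals the count divided by $|\D|=4\pi^2$.

The first bound in \eqref{eq:weyl} gives $\alpha_m\ge4m/|\D|$, so $X\ge2k^2/|\D|$ by Ky Fan's principle. Next, let $\Pi_E$ be the projector onto the eigenfunctions with $\alpha_m\le E$. Bessel's inequality and the second bound give $\sum_j|\nabla\Pi_E\phi_j|^2\le E/\pi$ pointwise. By the triangle inequality,
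\begin{align*}
X&=\int_0^\infty\sum_j\|\nabla(I-\Pi_E)\phi_j\|^2\,dE\\
&\ge\int_\D\int_0^\infty\big(\sqrt\chi-\sqrt{E/\pi}\big)_+^2\,dE=\frac\pi6\|\chi\|^2.
\end{align*}
By Young's inequality, \eqref{eq:trace} is therefore at most
\[
-\frac{\nu X}2+\frac{3\|\omega\|^2}{4\pi\nu}\le-\frac{\nu k^2}{|\D|}+\frac{\|\omega\|^2}{4\nu}.
\]
Integrating over one step gives $\log\vol_k(L_i)\le\gamma(d^2-k^2)$. The function $W$ is concave because $d>1$.

Part 1. We have $W_\theta(d+\theta/\gamma)=-\theta d<0$, so $d_\theta\le d+\theta/\gamma$. Apply Theorem~\ref{thm:rank} with $\theta=\frac12\log(1+\beta/\tau)$.

Part 2. Take $\epsilon=1$ and $\theta=3\gamma d/2$, for which $d_\theta=2d$. For $k\ge d$ we have $W(k)/k\le-\gamma(k-d)$. Comparing \eqref{eq:dS} with an integral gives
\[
d_S\le d+\int_0^\infty\min\{1,\beta_\theta e^{-2\gamma x}\}\,dx\le d+\frac{1+\log_+\beta_\theta}{2\gamma}.
\]
Now apply Theorem~\ref{thm:sketch}(b).
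\end{proof}

The models in Theorem~\ref{thm:sharp} are not flows. The linear dependence on $\Rew$, however, is attained by \eqref{eq:bve} itself.

\begin{theorem}[Optimality in the Reynolds number]\label{thm:kolm}
On the periodic square, let $\mathrm{Ro}^{-1}=0$ and let $K$ be a positive multiple of $24$. Consider the steady flow $\psi=10\nu\sin Ky$, with $F=-\nu\Delta\omega$, for which we may take $\Rew=280K^2$. Let the Galerkin space consist of all modes with $\alpha_m\le E$, for some $E\ge2K^2$. Suppose that $B_i=B$ for all $i$, and that no growing eigenmode of the linearized equation lies in $\ker B$. Then at least $K^2/24=\Rew/6720$ eigenvalues of $H$ grow exponentially as $T\to\infty$.
\end{theorem}

\begin{proof}
Equation \eqref{eq:lin} becomes
\[
\zeta_t=-10\nu K\cos(Ky)\,\partial_x(\zeta-K^2\phi)+\nu\Delta\zeta.
\]
Fix integers $a\in[K/2,2K/3]$ and $\eta\in[0,K/8]$. The retained Fourier modes with wave vectors $(a,\eta+mK)$ span an invariant subspace. Their indices $m$ form an interval that contains $-1$, $0$ and $1$. Put
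\[
q_m=a^2+(\eta+mK)^2,\qquad c_m=1-K^2/q_m,\qquad \varkappa=5\nu Ka\ge\tfrac52\nu K^2.
\]
The Fourier coefficients of $\zeta$ obey the tridiagonal system
\[
\dot\zeta_m=-\nu q_m\zeta_m-\mathrm i\varkappa\,(c_{m-1}\zeta_{m-1}+c_{m+1}\zeta_{m+1}).
\]
The ranges of $a$ and $\eta$ give
\[
q_0\le\tfrac12K^2,\qquad q_{-1}\ge\tfrac{65}{64}K^2,\qquad\tfrac54K^2\le q_1\le2K^2,\qquad q_2\ge4K^2.
\]
Hence $c_0\le-1$, $c_1\ge1/5$, and $0<c_m<1$ for all $m\ne0$.

We look for an eigenvalue $\sigma\ge0$ by elimination from both ends. For $m\ge1$ the pivots are
\[
h_m=\sigma+\nu q_m+\varkappa^2c_mc_{m+1}/h_{m+1},
\]
where the last term is absent at the end of the interval. For $m\le-1$ the same formula holds with $m-1$ in place of $m+1$. All pivots satisfy $h_m\ge\sigma+\nu q_m>0$. So $\sigma$ is an eigenvalue exactly when the Schur complement
\[
f(\sigma)=\sigma+\nu q_0+\varkappa^2c_0\,(c_1/h_1+c_{-1}/h_{-1})
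\]
vanishes. At $\sigma=0$ we have $h_1/c_1\le10\nu K^2+\varkappa^2/(4\nu K^2)$, and therefore
\[
\nu q_0\,h_1/c_1\le5\nu^2K^4+\varkappa^2/8<\varkappa^2.
\]
Thus $f(0)\le\nu q_0-\varkappa^2c_1/h_1<0$. Since $f$ is continuous and tends to infinity, it has a positive zero.

There are more than $K^2/48$ pairs $(a,\eta)$. Their sets of wave vectors, and the negatives of these sets, are pairwise disjoint. The real and imaginary parts of the eigenvectors therefore span a real invariant subspace $\mathcal U$ of dimension $N\ge K^2/24$. On $\mathcal U$, the one-step TLM $L$ is diagonalizable with eigenvalues greater than one.

By the hypothesis on $B$ and the Hautus observability test, there is $c>0$ such that $\sum_{i=0}^{N-1}\|BL^iv\|_2^2\ge c\|v\|_2^2$ for $v\in\mathcal U$. For $T\ge N$ and $\Gamma^{1/2}x\in\mathcal U$, the last $N$ terms of \eqref{eq:H} give
\[
x^\top Hx\ge c\,\|L^{T-N+1}\Gamma^{1/2}x\|_2^2.
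\]
The right side grows exponentially in $T$, uniformly over unit vectors $x$ in this $N$-dimensional space.
\end{proof}

\section{Conclusion and future work}

For models that contract volumes uniformly, and for bounded observation operators, the low-rank structure behind randomized SC-4DVAR solvers is a consequence of the dynamics. The numerical rank of the data-misfit Hessian is at most $d_\theta$ on average, however long the window is. On an exceptional trajectory it can grow logarithmically with the window, and no faster. Dyadic sketching removes this logarithm from the TLM and ADJ work. For the Galerkin barotropic vorticity equation, the resulting sketch size is linear in a Reynolds number of the forward trajectory, plus a term that is logarithmic in the precision of the observations.

These results have limits. They bound the cost of one linear solve and do not bound the number of GN iterations. They assume exact arithmetic, and the growth of $\|H\|_2$ will restrict the window in finite precision. The constants in Section~\ref{sec:app} come from worst-case inequalities, and we have not tested them numerically.

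\paragraph{Future work}
We do not know whether solutions of \eqref{eq:bve} with fixed forcing can exhibit the logarithmic growth in Theorem~\ref{thm:sharp}. It would also be useful to verify Assumption~\ref{ass} for fully discrete schemes and for the primitive equations. The assumption involves only one-step singular values, so it can be examined numerically for an operational model without forming the Hessian of a long window.

\end{document}
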